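\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cu}{\mathfrak i}
\newcommand{\TT}{\mathbb T}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Locating the eigenvalues of a quasi-Toeplitz matrix may require finite sections of doubly exponential size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A=T(a)+E$ be a semi-infinite Toeplitz matrix with at most $n$ diagonals on each side of the main one, plus a $k\times k$ correction. Bini, Iannazzo, Meini, Meng and Robol compute the eigenvalues of $A$ by Newton's iteration, started from the eigenvalues of the $N\times N$ section $A_N$, and ask how large $N$ has to be. We consider isolated points of the spectrum and matrices with integer entries bounded by $H\ge2$. For large $n$ and $H\ge 2^{n^2}$, we construct a nonsymmetric matrix with $k\le 2n$ having an isolated eigenvalue $\lambda$ at distance $\delta\le H^{-\gamma}$ from the essential spectrum, where $\gamma=\exp(\frac14\sqrt{n\log n})$. No section with $n\le N\le H^\gamma$ has an eigenvalue within $\sqrt\delta$ of $\lambda$. Conversely, $N\ge H^{(2^nk)^{O(1)}}$ always provides starting values from which Newton's iteration, applied to the perturbation determinant, finds every isolated eigenvalue. We also determine the largest $\kappa$ such that an isolated eigenvalue of $T(a)+E+tF$, with $F$ finitely supported and of rank one, can approach a fixed point of the essential spectrum like $t^{-\kappa}$ as $t\to\infty$. It is $2n$ for Hermitian matrices, while for general complex matrices it is the largest order of a permutation of $2n$ elements.
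\end{abstract}

\section{Introduction}
A Laurent polynomial $a(z)=\sum_{j=-m}^n a_jz^j$ defines the semi-infinite band Toeplitz matrix $T(a)=(a_{j-i})_{i,j\ge1}$. By changing finitely many of its entries one obtains a finitely representable quasi-Toeplitz (QT) matrix $A=T(a)+E$, which we regard as an operator on $\ell^2$. Such matrices describe random walks and difference schemes on a half-line, with $E$ accounting for the boundary. The essential spectrum of $A$ is the image $a(\TT)$ of the unit circle, and the correction may create isolated eigenvalues off this curve.

Bini, Iannazzo, Meini, Meng and Robol \cite{bimmr} compute these eigenvalues by applying Newton's iteration to a finite determinant. The starting values are the eigenvalues of the leading $N\times N$ submatrix $A_N$, where by default $N$ is proportional to the larger of the bandwidth and the size of $E$. They prove that an isolated eigenvalue of $A$ is a limit of eigenvalues of $A_N$ in the Hermitian case, and that in general it belongs to the $\epsilon$-pseudospectrum of $A_N$ for large $N$. They point out that a relation between $\epsilon$ and $N$ is missing, as is a bound on the radius of convergence of Newton's iteration. They leave as an open problem to estimate a value of $N$ that guarantees that all the eigenvalues are found.

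The closest earlier results concern a fixed matrix as $N\to\infty$. The limit of the spectra of $A_N$, including the outliers due to the boundary, is studied by Beam and Warming \cite{bw}. The block Toeplitz case is treated in \cite{widom}, \cite{delvaux} and, recently, \cite{ks}. For perturbations of a single entry, see \cite{bes}. We are not aware of earlier bounds on $N$ in terms of the size of the data. For a finite integer matrix, the root separation bounds in \cite{mignotte} imply that distinct eigenvalues are at worst exponentially close in the length of the input. One might expect a similar bound for QT matrices. We show that it fails.

\subsection{Main results}
Throughout, an \emph{isolated eigenvalue} is an isolated point of the spectrum. Eigenvalues lying on $a(\TT)$, or in a region where the winding number is nonzero, are not considered.

Our first result is an explicit family of examples (Theorem \ref{th:lower}). For large $n$ and $H\ge2^{n^2}$, it provides a matrix with integer entries bounded by $H$, with at most $n$ Toeplitz diagonals on each side and an $n\times2n$ correction, having an isolated eigenvalue $\lambda$ such that
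\[
\delta:=\dist(\lambda,a(\TT))\le H^{-\gamma},\qquad \gamma=\exp\bigl(\tfrac14\sqrt{n\log n}\bigr).
\]
For all $n\le N\le H^\gamma$, the eigenvalues of $A_N$ are farther than $\sqrt\delta$ from $\lambda$. Since the determinant is not defined on $a(\TT)$, any disk of convergence of Newton's iteration centered at $\lambda$ has radius at most $\delta$. Thus all these sections miss that disk by a doubly exponential factor. This is a statement about the starting values: it does not exclude that a distant iterate lands in the disk by accident. However, after a shift of the matrix, the disk contains no floating point number whose mantissa has polynomial length.

Our second result is that a doubly exponential size is always sufficient (Theorem \ref{th:upper}). Let the entries of $A$ be Gaussian integers bounded by $H\ge2$, and let $E$ be $k\times k$. Then there is a number $\Gamma=H^{(2^{m+n}k)^{O(1)}}$ such that Newton's iteration converges within distance $1/\Gamma$ of each isolated eigenvalue, and every section with $N\ge\Gamma^2$ has an eigenvalue there. Here the iteration is applied, in exact arithmetic, to the perturbation determinant. It coincides with the Frobenius version of \cite{bimmr} when $E$ vanishes below row $m$, as it does in the examples above.

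The third result explains the quantity $\sqrt{n\log n}$. Landau's function $g(d)$ is the largest least common multiple of positive integers with sum $d$, and it satisfies $\log g(d)\sim\sqrt{d\log d}$ \cite{landau}. Let $m=n$ and consider $T(a)+E+tF$, where $F$ is finitely supported and has rank one. As $t\to\infty$, an isolated eigenvalue can approach a given point of $a(\TT)$ at the rate $t^{-g(2n)}$, and no faster (Theorem \ref{th:landau}). For Hermitian matrices the optimal rate is $t^{-2n}$ (Theorem \ref{th:herm}). For instance, if $n=50$ the two exponents are $232792560$ and $100$. The Hermitian statement is in line with the classical results on coupling constant thresholds \cite{simon}, \cite{klaus}, where the exponent is $2$ for one-dimensional Schr\"odinger operators.

The examples rest on the following observation. A zero of $a(z)$ of multiplicity $p$ on $\TT$ introduces powers of $\lambda^{1/p}$ in the resolvent of $T(a)$. A non-Hermitian correction can connect several such zeros in a cycle, along which the powers are multiplied. For coprime multiplicities $p_1,\ldots,p_r$, the eigenvalue equation can then be given the leading part $t\lambda^{1/(p_1\cdots p_r)}=1$, while the bandwidth is only of the order of $p_1+\cdots+p_r$.

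\subsection{Paper organization}
Section \ref{sec:pre} collects the formulas for the resolvent and for the determinant. Section \ref{sec:lower} constructs the integer examples, and Section \ref{sec:upper} proves the upper bound. Section \ref{sec:exp} determines the optimal exponents for one-parameter families. Section \ref{sec:concl} lists the questions that remain.

\section{Preliminaries}\label{sec:pre}
We assume that $m,n\ge1$ and $a_{-m}a_n\ne0$, and we set $d=m+n$. The entries of $E$ vanish outside its leading $k\times k$ block, $k\ge1$. A subscript $N$ on a matrix denotes its leading $N\times N$ block, and $\|\cdot\|$ is the 2-norm.

Let $\mathcal U_0$ be the set of $\lambda\notin a(\TT)$ such that $a(z)-\lambda$ has winding number zero. Its complement is the spectrum of $T(a)$, which has no isolated points and is contained in the spectrum of $A$ \cite[Section 2]{bimmr}. Hence the isolated eigenvalues of $A$ belong to $\mathcal U_0$.

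For $\lambda\in\mathcal U_0$, the function $a(z)-\lambda$ has $m$ zeros $\xi_1,\ldots,\xi_m$ inside $\TT$, which we call the inner zeros, and $n$ zeros $\eta_1,\ldots,\eta_n$ outside. Its Wiener--Hopf factorization \cite[Chapter 1]{bg} is $a-\lambda=ul$, where
\[
u(z)=u_0\prod_{j=1}^n(1-z/\eta_j),\qquad l(z)=\prod_{i=1}^m(1-\xi_i/z),\qquad u_0=\frac{(-1)^ma_{-m}}{\xi_1\cdots\xi_m}.
\]
We have $T(a)-\lambda I=T(u)T(l)$, with $T(u)$ upper and $T(l)$ lower triangular. The inverse $R(\lambda)=T(1/l)T(1/u)$ has entries
\begin{equation}\label{eq:R}
R(\lambda)_{i,j}=u_0^{-1}\sum_{s=1}^{\min(i,j)}h_{i-s}(\xi_1,\ldots,\xi_m)\,h_{j-s}(\eta_1^{-1},\ldots,\eta_n^{-1}),
\end{equation}
where $h_s$ is the complete homogeneous symmetric polynomial of degree $s$. By triangularity,
\begin{equation}\label{eq:RN}
R(\lambda)_N=\bigl(T(u)_NT(l)_N\bigr)^{-1},\qquad \det R(\lambda)_N=u_0^{-N}.
\end{equation}
For this symbol, the strong Szeg\H o limit theorem \cite[Chapter 2]{bg} reads
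\begin{equation}\label{eq:szego}
\lim_{N\to\infty}u_0^{-N}\det(T(a)_N-\lambda I)=e(\lambda):=\prod_{i,j}(1-\xi_i/\eta_j)^{-1}.
\end{equation}

The \emph{perturbation determinant}
\begin{equation}\label{eq:f}
f(\lambda)=\det\bigl(I+E_kR(\lambda)_k\bigr)
\end{equation}
is holomorphic on $\mathcal U_0$, as are $u_0$ and $e$. Since $A-\lambda I=(I+ER(\lambda))(T(a)-\lambda I)$, the isolated eigenvalues of $A$ are exactly the isolated zeros of $f$. On the unbounded component of $\mathcal U_0$ all the zeros are isolated, because $f(\lambda)\to1$ as $\lambda\to\infty$.

We also need the algebraic conjugates of $f$. For any $\lambda\in\mathbb C$, list the zeros of $a(z)-\lambda$ with multiplicity as $\zeta_1,\ldots,\zeta_d$. For $S\subset\{1,\ldots,d\}$ of cardinality $m$, let $f_S$ be the value given by \eqref{eq:R} and \eqref{eq:f} when the $\zeta_j$ with $j\in S$ are used in place of the $\xi_i$, also in $u_0$, and the remaining ones in place of the $\eta_j$.

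The next lemma relates $f$ to the determinants of \cite{bimmr}.

\begin{lemma}\label{lem:W}
Assume that $E$ vanishes below row $m$, and let $\widehat E$ consist of its first $m$ rows. Let $B=(a_{j-i-m})_{i,j=1}^m$ and $W=[-B,\widehat E]$. For $\lambda\in\mathcal U_0$, let $V=(\xi_j^{i-1})$ be the $\infty\times m$ Vandermonde matrix of the inner zeros. Then
\[
\det(WV)=(-a_{-m})^m f(\lambda)\det V_m .
\]
\end{lemma}
\begin{proof}
Let $\widetilde V$ be $V$ without its first $m$ rows. Since $a(\xi_j)=\lambda$, the first $m$ rows of $(T(a)-\lambda I)\widetilde V$ form the matrix $-BV_m$, and the other rows vanish. So $\widetilde V=-\widehat RBV_m$, where $\widehat R$ consists of the first $m$ columns of $R(\lambda)$. Hence $WV=-BV_m+\widehat E\widetilde V=-(I+\widehat E\widehat R)BV_m$. Finally, $\det(I+\widehat E\widehat R)=f(\lambda)$, and $B$ is triangular with diagonal entries $a_{-m}$.
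\end{proof}

The Frobenius determinant of \cite{bimmr} is $\det(WV)/\det V_m$. Under the assumption of the lemma it is a constant multiple of $f$, so it generates the same Newton iteration.

\section{A lower bound on the truncation size}\label{sec:lower}
Fix $r\ge2$, let $p_1,\ldots,p_r$ be the first $r$ odd primes, and set
\[
L=\prod_{i=1}^rp_i,\qquad D=6\sum_{i=1}^rp_i,\qquad n=2D,\qquad \beta=(10r)^n,\qquad K=2\beta^{2r}.
\]
Note that $D\ge48$, $L\ge15$ and $L\ge6r+2$.

\subsection{Choosing the symbol}
Let $J=T(z+z^{-1})$, and let $d\mu=\frac1{2\pi}\sqrt{4-x^2}\,dx$ on $[-2,2]$. The map $w\mapsto w(J)\bm e_1$ is unitary from $L^2(\mu)$ to $\ell^2$, and it turns multiplication by $x$ into $J$. With $x=2\cos\theta$, it sends the polynomial $\sin(j\theta)/\sin\theta$ to $\bm e_j$. In particular, polynomials of degree less than $N$ correspond to vectors supported in the first $N$ components.

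Define the integer polynomials
\[
y_i(x)=rx-i,\qquad P=\prod_{i=1}^r y_i^{6p_i},\qquad P_i=P/y_i^{6p_i},\qquad i=1,\ldots,r,
\]
and set $Q=P(J)$. The degree of $P$ is $D$, and $|y_i|\le3r$ on $[-2,2]$. The entries of $Q$ are $b_{j-i}-b_{i+j}$, where $b(z)=P(z+z^{-1})$. Thus $Q$ is a positive semidefinite QT matrix with integer entries.

The following lemma extracts a prescribed fractional power from each zero of $P$.

\begin{lemma}\label{lem:gram}
Let $c_1,\ldots,c_r$ be integers with $|c_i|<p_i$, and let $w_i=P_i\,y_i^{(3p_i-1)/2+c_i}$. Then $w_i$ is an integer polynomial of degree less than $D$. For $0<\epsilon\le1$, the numbers $G_{i,j}=\int w_iw_j(P+\epsilon)^{-1}d\mu$ satisfy
\[
\beta^{-1}\le \epsilon^{\frac12-\frac{c_i}{3p_i}}\,G_{i,i}\le\beta,\qquad |G_{i,j}|\le\beta\quad\hbox{for } i\ne j.
\]
\end{lemma}
\begin{proof}
Put $q=3p_i$ and $h=(q-1)/2+c_i$. Then $0\le h\le q-1$, which gives the first claim. For $i\ne j$, the quotient $w_iw_j/P$ is a product of fewer than $D$ of the linear factors $y_1,\ldots,y_r$. Hence $|G_{i,j}|\le(3r)^D\le\beta$.

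For the diagonal entries, write $y=y_i$ and $\alpha=\frac{2h+1}{2q}-1=-\frac12+\frac{c_i}{q}<0$. Where $|y|>\frac12$, the integrand is at most $P_i\,y^{2h-2q}\le(6r)^D$. Where $|y|\le\frac12$, we have $x\in[0,\frac54]$ and
\[
2^{-D}\le P_i\le(3r)^D,\qquad \frac{dy}{5r}\le d\mu\le\frac{dy}{\pi r}.
\]
Since $\int_{\mathbb R}y^{2h}(y^{2q}+\epsilon)^{-1}dy\le4\epsilon^\alpha$, we get
\[
G_{i,i}\le(6r)^D+(18r^2)^D\epsilon^\alpha\le\beta\epsilon^\alpha .
\]
On the smaller interval $|y|\le\frac12\epsilon^{1/(2q)}$ we have $P+\epsilon\le2(3r)^D\epsilon$. The integral of $y^{2h}$ over this interval is $4^{-h}\epsilon^{\alpha+1}/(2h+1)\ge4^{-D}\epsilon^{\alpha+1}$. Therefore $G_{i,i}\ge\epsilon^\alpha/(10r(48r)^D)\ge\epsilon^\alpha/\beta$.
\end{proof}

\subsection{Choosing the correction}
Choose successively integers $c_1,\ldots,c_r$ such that $c_iL/p_i\equiv1 \pmod{p_i}$ and
\[
\sigma_i:=\frac13\sum_{j\le i}\frac{c_j}{p_j}\in[0,\tfrac13),\qquad\sigma_0:=0 .
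\]
Then $|c_i|<p_i$. Moreover, $\sum_ic_iL/p_i\equiv1\pmod L$, so that
\begin{equation}\label{eq:sigma}
\sigma_r=\frac1{3L}.
\end{equation}
Let $X$ be the $\infty\times r$ matrix with columns $w_i(J)\bm e_1$, where the $w_i$ are the polynomials of Lemma \ref{lem:gram} for these $c_i$. Let $Y$ be the matrix obtained in the same way with all the $c_i$ replaced by $0$. Both matrices have integer entries and vanish below row $D$. Since $P$ and $|w_i|$ are bounded by $(3r)^D$ on $[-2,2]$, we have $\|Q\|\le\beta$ and $\|X\|\,\|Y\|\le r(3r)^n\le\beta$.

Let $\Pi(t)$ be the $r\times r$ weighted cyclic shift given by $\Pi(t)\bm e_i=\bm e_{i+1}$ for $i<r$ and $\Pi(t)\bm e_r=t\bm e_1$. For an integer $t\ge K^2$, define on $\ell^2\oplus\ell^2$
\begin{equation}\label{eq:A}
A=\begin{bmatrix}I&0\\-YX^T&I\end{bmatrix}
\begin{bmatrix}Q&X\Pi(t)Y^T\\0&Q\end{bmatrix}.
\end{equation}
We identify $\ell^2\oplus\ell^2$ with $\ell^2$ by placing the first copy on the odd components and the second on the even ones. Then $A=T(a)+E$ is a scalar QT matrix with
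\[
a(z)=P(z^2+z^{-2}),\qquad m=n=2D,
\]
and $E$ vanishes outside its leading $n\times2n$ block. The entries of $A$ are integers of modulus at most $\|A\|\le(1+\beta)(\beta+t\beta)\le t^2$. The set $a(\TT)$ is a real interval with left endpoint $0$, and its complement is the unbounded component of $\mathcal U_0$.

\begin{proposition}\label{prop:eig}
The matrix \eqref{eq:A} has an isolated eigenvalue $-\delta$ with $(Kt)^{-3L}<\delta<(K/t)^{3L}$.
\end{proposition}
\begin{proof}
Let $0<\epsilon\le1$. Multiplying $A+\epsilon I$ on the left by the inverse of the first factor in \eqref{eq:A} gives
\[
\begin{bmatrix}Q+\epsilon I&X\Pi(t)Y^T\\ \epsilon YX^T&Q+\epsilon I\end{bmatrix}.
\]
Set $G_X=X^T(Q+\epsilon I)^{-1}X$ and $G_Y=Y^T(Q+\epsilon I)^{-1}Y$. The Schur complement of the last block is $Q+\epsilon I-\epsilon X\Pi(t)G_YX^T$. Hence $-\epsilon$ is an eigenvalue of $A$, necessarily isolated, if and only if the real continuous function
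\[
\varphi(\epsilon)=\det\bigl(I-\epsilon G_X\Pi(t)G_Y\bigr)
\]
vanishes at $\epsilon$.

Let $\Lambda=\diag(\epsilon^{\sigma_1},\ldots,\epsilon^{\sigma_r})$ and $\Lambda'=\diag(\epsilon^{\sigma_0},\ldots,\epsilon^{\sigma_{r-1}})$. By \eqref{eq:sigma}, we have $(\Lambda')^{-1}\Pi(t)\Lambda=\Pi(s)$ with $s=t\epsilon^{1/(3L)}$. A similarity with $\Lambda$ yields
\[
\varphi(\epsilon)=\det\bigl(I-C_X\Pi(s)C_Y\bigr),\qquad C_X=\sqrt\epsilon\,\Lambda^{-1}G_X\Lambda',\qquad C_Y=\sqrt\epsilon\,\Lambda^{-1}G_Y\Lambda .
\]
By Lemma \ref{lem:gram}, the diagonal entries of $C_X$ and $C_Y$ lie in $[\beta^{-1},\beta]$. Since $0\le\sigma_i<\frac13$, their other entries have modulus at most $\beta\epsilon^{1/6}$. If $C_X$ and $C_Y$ are replaced by their diagonal parts, the determinant becomes
\[
\varphi_0(\epsilon)=1-s\,\vartheta(\epsilon),\qquad \beta^{-2r}\le\vartheta(\epsilon)\le\beta^{2r},
\]
where $\vartheta$ is the product of the $2r$ diagonal entries.

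Assume that $s\le K$, so that $\epsilon\le(K/t)^{3L}\le K^{-3L}$. The two matrices whose determinants are $\varphi$ and $\varphi_0$ have norm at most $2r^2\beta^2K\le K^2$, and their difference has norm at most $K^2\epsilon^{1/6}$. Replacing one column at a time and using Hadamard's inequality, we find
\[
|\varphi(\epsilon)-\varphi_0(\epsilon)|\le rK^{2r}\epsilon^{1/6}\le rK^{2r-L/2}\le rK^{-r-1}<\tfrac12 .
\]
Now $\varphi_0\ge\frac12$ for $s=1/K$, and $\varphi_0\le-1$ for $s=K$. So $\varphi$ changes sign between $\epsilon=(Kt)^{-3L}$ and $\epsilon=(K/t)^{3L}$.
\end{proof}

\subsection{The finite sections}
The factorization \eqref{eq:A} is preserved by truncation. This keeps the eigenvalues of $A_N$ away from the origin.

\begin{proposition}\label{prop:sec}
For every $N\ge n$, the section $A_N$ of \eqref{eq:A} is invertible and $\|A_N^{-1}\|\le t^2(2N)^n$.
\end{proposition}
\begin{proof}
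Let $w$ be a real polynomial of degree less than $N$ with $\int w^2d\mu=1$. By the Cauchy--Schwarz inequality, $w(2\cos\theta)^2\sin^2\theta\le N$. Hence, on $[0,\frac54]$,
\[
w^2\,d\mu\le\frac{N}{\pi\sin\theta}\,dx\le\frac N2\,dx .
\]
The set where $|y_i|<1/(2N)$ for some $i$ lies in this interval and has length at most $1/N$. It therefore carries at most half of the mass of $w^2d\mu$. Outside this set, $P\ge(2N)^{-D}$. Thus $\int Pw^2d\mu\ge\frac12(2N)^{-D}$, and so
\[
\|Q_{N'}^{-1}\|\le\omega:=2(2N)^D\qquad\hbox{for all }N'\le N.
\]

The first factor in \eqref{eq:A} differs from the identity only in its leading $n\times n$ block. Hence, for $N\ge n$, the matrix $A_N$ is the product of the sections of the two factors. These sections are block triangular, and the second has diagonal blocks $Q_{\lceil N/2\rceil}$ and $Q_{\lfloor N/2\rfloor}$. It follows that
\[
\|A_N^{-1}\|\le(1+\beta)(\omega+t\beta\omega^2)\le16t\beta^2(2N)^n\le t^2(2N)^n.\qedhere
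\]
\end{proof}

We can now state the lower bound, in which $n$ is no longer restricted to the values $12\sum_{i\le r}p_i$.

\begin{theorem}\label{th:lower}
Let $n$ be sufficiently large, $H\ge2^{n^2}$ and $\gamma=\exp(\frac14\sqrt{n\log n})$. There is a QT matrix $A=T(a)+E$ with the following properties.
\begin{enumerate}
\item The entries of $A$ are integers of modulus at most $H$. The matrix $T(a)$ is symmetric, with at most $n$ diagonals on each side of the main one, and $E$ vanishes outside its leading $n\times2n$ block.
\item $A$ has an isolated eigenvalue $\lambda$ with $\delta=\dist(\lambda,a(\TT))\le H^{-\gamma}$.
\item For all $n\le N\le H^\gamma$, we have $\|(A_N-\lambda I)^{-1}\|<\delta^{-1/2}$. That is, $\lambda$ is not in the $\sqrt\delta$-pseudospectrum of $A_N$. In particular, no eigenvalue of $A_N$ lies within $\sqrt\delta$ of $\lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
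Take the largest $r$ such that $n_r:=12\sum_{i\le r}p_i\le n$. By the prime number theorem, $\log L\sim p_r$ and $n\sim n_r\sim6p_r^2/\log p_r$. Hence $\log L\sim\sqrt{(n\log n)/12}$, and $L\ge12n\gamma$ for large $n$. Moreover, $r\le\sqrt n$, so that $\log K=o(n^2)$. Thus $t=\lfloor\sqrt H\rfloor$ satisfies $t\ge K^2$ and $t\ge H^{1/3}$.

The matrix \eqref{eq:A} for these $r$ and $t$ has the first property. By Proposition \ref{prop:eig}, it has an isolated eigenvalue $\lambda=-\delta$ with $\delta<t^{-3L/2}\le H^{-L/2}$, which gives the second.

If $n\le N\le H^\gamma$, then $(2N)^{n_r}\le H^{2n\gamma}\le H^{L/6}\le t^{L/2}$. By Proposition \ref{prop:sec}, the least singular value of $A_N$ is at least $t^{-2-L/2}\ge t^{1-3L/4}\ge2\sqrt\delta$. That of $A_N-\lambda I$ is therefore at least $2\sqrt\delta-\delta>\sqrt\delta$.
\end{proof}

The example also limits algorithms that do not use finite sections. For $H=2^{n^2}$, the matrix $A+I$ is described by $O(n^4)$ bits. It has the eigenvalue $1-\delta$, and its essential spectrum starts at $1$. Any approximation of this eigenvalue with error less than $\delta$ has its real part in $(1-2\delta,1)$. In binary fixed or floating point notation, such a number has at least $n^2\gamma-1$ significant digits.

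\section{An upper bound on the truncation size}\label{sec:upper}
In this section the entries of $A$ belong to $\mathbb Z[\cu]$ and have modulus at most $H\ge2$. Thus $|a_j|\le H$, and the entries of $E$ are bounded by $2H$. Set $\Delta=2^dk$. The symbols $C,C_1,C_2,\ldots$ denote numbers of the form $H^{\Delta^c}$, where $c$ is an absolute constant that may change at each occurrence. A product of $\Delta^{O(1)}$ such numbers is bounded by a number of the same form, and $\|A\|\le C$. We fix an isolated eigenvalue $\lambda_*$ of $A$.

\subsection{Separation estimates}
We multiply $f$ by its conjugates, as is usual in separation bounds for radical expressions \cite{bfms}. We need the following standard properties of the absolute logarithmic height $\mathrm{ht}$ of algebraic numbers \cite[Chapter 3]{wald}. Conjugates have the same height. The height of a sum, difference or product of two numbers is at most $\log 2$ plus the sum of their heights. The height of a zero of a nonzero polynomial is at most $\log2$ plus the sum of the heights of the coefficients. Finally, Liouville's inequality states that $|x|\ge\exp(-\deg(x)\,\mathrm{ht}(x))$ for $x\ne0$.

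\begin{lemma}\label{lem:sep}
There are $C_1,C_2,C_3$ and an integer $M\le\Delta^{O(1)}$ such that the disk $|\lambda-\lambda_*|\le\rho_0:=1/C_2$ is contained in $\mathcal U_0$, and on this disk
\[
C_1^{-1}|\lambda-\lambda_*|^M\le|f(\lambda)|\le C_1,\qquad |\xi_i|,\ |\eta_j|^{-1}\le1-2/C_3 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:R}, $a_{-m}^kf_S$ is a polynomial over $\mathbb Z[\cu]$, of degree at most $k(m+2k)$, in the $\zeta_j$ and their reciprocals. The quantities $a_n\zeta_j$ and $a_{-m}/\zeta_j$ are integral over $\mathbb Z[\cu][\lambda]$. Hence so is $c_0f_S$, where $c_0=(a_{-m}a_n)^{k(m+2k+1)}$. Consider
\[
\Psi(\lambda,y)=\prod_{S}(y-c_0f_S),
\]
a product of at most $2^d$ factors. Its coefficients in $y$ are symmetric Laurent polynomials in the $\zeta_j$. Since $\zeta_1\cdots\zeta_d$ does not depend on $\lambda$, they belong to $\mathbb Q(\cu)[\lambda]$. By integrality, they belong to $\mathbb Z[\cu][\lambda]$.

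Cauchy's bound gives $|\zeta_j|^{\pm1}\le1+H+|\lambda|$. So the $f_S$, and the coefficients of $\Psi$ in $y$, are bounded by $(H+|\lambda|)^{\Delta^{O(1)}}$ for all $\lambda$. Consequently $\Psi$, as a polynomial in two variables, has degree at most $\Delta^{O(1)}$ and coefficients bounded by $C$.

Write $\Psi=y^j(\psi(\lambda)+y\Psi_1(\lambda,y))$ with $\psi\ne0$, and let $M=\deg\psi$. On the component $\Omega$ of $\mathcal U_0$ containing $\lambda_*$ we have $\Psi(\lambda,c_0f)\equiv0$ and $f\not\equiv0$. Hence $\psi=-c_0f\,\Psi_1(\lambda,c_0f)$ on $\Omega$. It follows that $\psi(\lambda_*)=0$ and
\begin{equation}\label{eq:psi}
C_1^{-1}|\psi(\lambda)|\le|f(\lambda)|\le C_1\qquad\hbox{for }\lambda\in\Omega,\ |\lambda|\le\|A\|+1 .
\end{equation}

The zeros of $\psi$ have degree at most $\Delta^{O(1)}$ and height at most $\Delta^{O(1)}\log H$. The same is true of their differences, of the zeros $\zeta_j$ of $a(z)-\lambda_*$, and of the nonzero numbers $\zeta_j\bar\zeta_j-1$. By Liouville's inequality, distinct zeros of $\psi$ are at distance at least $1/C$ from each other, and $\bigl||\zeta_j|-1\bigr|\ge1/C$. For $z\in\TT$ we deduce that $|a(z)-\lambda_*|=|a_n|\prod_j|z-\zeta_j|\ge1/C$.

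Choose $C_2$ so that the disk of radius $2\rho_0$ about $\lambda_*$ contains no point of $a(\TT)$ and no other zero of $\psi$. Let $|\lambda-\lambda_*|\le\rho_0$. The leading coefficient of $\psi$ has modulus at least $1$, and $\lambda_*$ is the zero closest to $\lambda$. So $|\psi(\lambda)|\ge|\lambda-\lambda_*|^M$, and \eqref{eq:psi} gives the bounds on $f$. Finally, $|a(z)-\lambda|\ge\rho_0$ on $\TT$, while $|a'(z)|\le C$ for $\frac12\le|z|\le2$. Hence every zero of $a(z)-\lambda$ is at distance at least $1/C$ from $\TT$.
\end{proof}

\subsection{Convergence of the sections and of Newton's iteration}
The next lemma is a version, with uniform constants, of the determinant asymptotics that underlie the description of outliers in \cite{widom} and \cite{delvaux}.

\begin{lemma}\label{lem:det}
For $N\ge k+d$ and $|\lambda-\lambda_*|\le\rho_0$, we have
\[
\bigl|u_0^{-N}\det(A_N-\lambda I)-e(\lambda)f(\lambda)\bigr|\le C_4\exp(-N/C_3).
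\]
\end{lemma}
\begin{proof}
From $T(a)-\lambda I=T(u)T(l)$ we get $T(a)_N-\lambda I=T(u)_NT(l)_N+Z$. Here $Z$ vanishes outside its trailing $d\times d$ block, and this block does not depend on $N$. Since $1\le|u_0|=|a_n\eta_1\cdots\eta_n|\le C$, the entries of $Z$ are bounded by $C$. By \eqref{eq:RN},
\[
u_0^{-N}\det(A_N-\lambda I)=\det\bigl(I+(E_N+Z)R(\lambda)_N\bigr).
\]
The right-hand side is unchanged if all the matrices are restricted to the first $k$ and the last $d$ indices.

Put $\theta=1/C_3$. Cauchy's estimate for the generating function of the $h_s$, on the circle of radius $(1-\theta)^{-1}$, shows that each factor $h_s$ in \eqref{eq:R} has modulus at most $\theta^{-d}(1-\theta)^s$. Thus all the entries of $R(\lambda)$ are bounded by $C$. Those having one index among the first $k$ and the other among the last $d$ are bounded by $C(1-\theta)^N$. For $0\le i,j<d$, the entry $R(\lambda)_{N-i,N-j}$ is a partial sum of a series that does not depend on $N$, and the remainder is at most $C(1-\theta)^N$.

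Therefore, up to an error $C(1-\theta)^N$, our determinant of order $k+d$ equals that of a block diagonal matrix independent of $N$. The first block has determinant $f(\lambda)$. The second block does not depend on $E$. Taking $E=0$ and using \eqref{eq:szego} shows that its determinant is $e(\lambda)$.
\end{proof}

\begin{theorem}\label{th:upper}
There is an absolute constant $c$ with the following property. Let $A=T(a)+E$ have entries in $\mathbb Z[\cu]$ of modulus at most $H\ge2$, let $E$ vanish outside its leading $k\times k$ block, and set $\Gamma=H^{(2^{m+n}k)^c}$. Then, for every isolated eigenvalue $\lambda_*$ of $A$:
\begin{enumerate}
\item $\dist(\lambda_*,a(\TT))\ge1/\Gamma$;
\item Newton's iteration applied to $f$ converges to $\lambda_*$ from every starting value within $1/\Gamma$ of $\lambda_*$;
\item if $0<\rho\le1/\Gamma$ and $N\ge\Gamma\log(1/\rho)$, then $A_N$ has an eigenvalue within $\rho$ of $\lambda_*$.
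\end{enumerate}
In particular, for $N\ge\Gamma^2$, Newton's iteration started from the eigenvalues of $A_N$ finds all the isolated eigenvalues of $A$.
\end{theorem}
\begin{proof}
The first claim is contained in Lemma \ref{lem:sep}.

For the second, write $f=(\lambda-\lambda_*)^\nu\phi$ with $\phi(\lambda_*)\ne0$. By Lemma \ref{lem:sep}, $\nu\le M$ and $\phi$ has no zero in the disk of radius $\rho_0$. Moreover, $1/C\le|\phi|\le C$ on its boundary, hence also inside. Cauchy's estimate gives $|\phi'/\phi|\le C$ on the disk of radius $\rho_0/2$. So, if $c$ is large enough, $w=(\lambda-\lambda_*)\phi'/\phi$ has modulus at most $\frac14$ for $|\lambda-\lambda_*|\le1/\Gamma$. A Newton step multiplies $\lambda-\lambda_*$ by $(\nu-1+w)/(\nu+w)$, whose modulus is at most $(\nu-\frac34)/(\nu-\frac14)<1$.

For the third, note that $|e(\lambda)|\ge2^{-mn}$. On the circle $|\lambda-\lambda_*|=\rho$ we then have $|ef|\ge2^{-mn}\rho^M/C_1$. If $c$ is large enough, this exceeds $C_4\exp(-N/C_3)$ for $N\ge\Gamma\log(1/\rho)$. The claim follows from Lemma \ref{lem:det} and Rouch\'e's theorem.
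\end{proof}

\section{The optimal exponent for one-parameter families}\label{sec:exp}
The matrices \eqref{eq:A} have the form
\begin{equation}\label{eq:fam}
A(t)=T(a)+E+tF,\qquad\operatorname{rank}F=1,
\end{equation}
where $E$ and $F$ vanish outside a leading $k\times k$ block. By Proposition \ref{prop:eig}, they have an eigenvalue that tends to $0\in a(\TT)$ like $t^{-3L}$. We now find the largest possible exponent for such families. In this section the entries are arbitrary complex numbers, $t\to+\infty$, and the constants may depend on $a$, $E$, $F$ and on the limit point $\lambda_0\in a(\TT)$.

Near a zero of $a(z)-\lambda_0$ of multiplicity $p$, there is a holomorphic local coordinate $y$ such that $a-\lambda_0=y^p$. The $p$ nearby zeros of $a(z)-\lambda$ are thus holomorphic functions of $(\lambda-\lambda_0)^{1/p}$. We use this fact in both of the following proofs.

\subsection{The Hermitian case}
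\begin{theorem}\label{th:herm}
Let $T(a)$, $E$ and $F$ in \eqref{eq:fam} be Hermitian, so that $m=n$, and let $\lambda_0\in a(\TT)$. There is $c>0$ such that, for large $t$, every isolated eigenvalue $\lambda$ of $A(t)$ satisfies $|\lambda-\lambda_0|\ge ct^{-2n}$. For each $n\ge1$, the exponent $2n$ is attained by some Hermitian family.
\end{theorem}
\begin{proof}
The isolated eigenvalues are real and lie outside the interval $a(\TT)$, so only the endpoints of this interval matter. After a shift and a change of sign, we may assume that $\lambda_0=\min a(\TT)=0$ and $\lambda=-\epsilon$, with $\epsilon>0$ small.

As $\epsilon\to0$, the zeros of $a(z)+\epsilon$ do not cross $\TT$, and they tend to nonzero limits with error $O(\epsilon^{1/(2n)})$. By \eqref{eq:R} and \eqref{eq:RN}, the matrix $R(-\epsilon)_k$ tends to an invertible limit with an error of the same order. It is positive definite, and its derivative with respect to $\epsilon$ is negative definite. Hence
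\[
R(-\epsilon)_k^{-1}=\Sigma+\Theta(\epsilon),
\]
where $\Sigma$ is constant and Hermitian, $\Theta(\epsilon)$ is positive definite, and $\|\Theta(\epsilon)\|=O(\epsilon^{1/(2n)})$.

Set $G(t)=\Sigma+E_k+tF_k$. If $-\epsilon$ is an eigenvalue of $A(t)$, then $G(t)+\Theta(\epsilon)$ is singular by \eqref{eq:f}. By Weyl's inequalities, $G(t)$ has an eigenvalue in $[-\|\Theta(\epsilon)\|,0)$. The coefficients of the characteristic polynomial of $G(t)$ are affine in $t$, because $F$ has rank one. So they are all $O(t)$, and the lowest one that is not identically zero is bounded away from zero for large $t$. By Cauchy's bound, the nonzero eigenvalues of $G(t)$ have modulus at least $c'/t$, with $c'>0$. Thus $\|\Theta(\epsilon)\|\ge c'/t$, which proves the inequality.

For the last claim, take $a(z)=(2-z-z^{-1})^n$ and
\[
A(t)=\begin{bmatrix}t&\bm e_1^T\\ \bm e_1&T(a)-\bm e_1\bm e_1^T\end{bmatrix}.
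\]
Eliminating the first component and using $R(-\epsilon)_{1,1}=1/u_0$, we see that $-\epsilon$ is an eigenvalue if and only if $u_0=1+1/(t+\epsilon)$. Now $\log u_0$ is the mean of $\log(a+\epsilon)$ over $\TT$, while $\log a$ has mean zero. Hence $\log u_0$ is the mean of $\log(1+\epsilon/a)$. It increases from $0$ to $\infty$, and it has the exact order $\epsilon^{1/(2n)}$ as $\epsilon\to0$. The equation therefore has a solution of the exact order $t^{-2n}$.
\end{proof}

\subsection{The general case}
\begin{theorem}\label{th:landau}
Consider any family \eqref{eq:fam}, and let $\lambda_0\in a(\TT)$. There is $c>0$ such that, for large $t$, every isolated eigenvalue $\lambda$ of $A(t)$ satisfies $|\lambda-\lambda_0|\ge ct^{-g(m+n)}$. For each $m=n\ge1$, there is a family with $0\in a(\TT)\subset\mathbb R$ having an isolated eigenvalue $\lambda(t)\sim\cu\,t^{-g(2n)}$.
\end{theorem}
\begin{proof}
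\emph{The inequality.} Let $L\le g(d)$ be the least common multiple of the multiplicities of the zeros of $a(z)-\lambda_0$, and put $\lambda=\lambda_0+w^L$. The zeros $\zeta_1,\ldots,\zeta_d$ can be chosen as holomorphic functions of $w$ near $0$. Since $F$ has rank one, we have $f_S=\phi_S(w)+t\chi_S(w)$, with $\phi_S$ and $\chi_S$ holomorphic. Fix a small punctured disk $0<|w|\le w_0$ in which each of these functions is either identically zero or free of zeros.

Suppose that a point $w$ of this punctured disk gives an isolated eigenvalue, and let $S$ label the inner zeros there. Then $f_S$ has an isolated zero at $w$. Hence neither $\phi_S$ nor $\chi_S$ is identically zero, and $t=|\phi_S(w)/\chi_S(w)|$. This quotient is comparable to $|w|^{-j}$ for an integer $j=j(S)$. For large $t$ we must have $j\ge1$, so that $|w|\ge c't^{-1/j}\ge c'/t$. There are finitely many sets $S$, and the inequality follows.

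\emph{The symbol of the example.} Let $p_1,p_2,\ldots$ now be positive integers with sum $2n$ and least common multiple $L=g(2n)\ge2$. Choose distinct points $z_i=e^{\cu\theta_i}\in\TT$ and set
\[
a(e^{\cu\theta})=\prod_i\sin^{p_i}\frac{\theta-\theta_i}2 .
\]
This is a real trigonometric polynomial of degree $n$, so the upper half-plane lies in $\mathcal U_0$. Near $z_i$ we may write $a=\pm y_i^{p_i}$, where $y_i$ is a local coordinate that is real on $\TT$ and has positive imaginary part inside $\TT$. For small $\lambda$ in the upper half-plane, the inner zeros near $z_i$ have coordinates
\begin{equation}\label{eq:nodes}
\alpha_i\lambda^{1/p_i}\omega_i^{\,j},\quad 0\le j<m_i,\qquad\hbox{where }\omega_i=e^{2\pi\cu/p_i}.
\end{equation}
Here $\alpha_i$ is a constant of modulus $1$, the powers of $\lambda$ are principal, $m_i\in\{\lfloor p_i/2\rfloor,\lceil p_i/2\rceil\}$, and $\sum_im_i=n$. If $m_i=0$ then $p_i=1$. We discard these indices, which does not affect $L$, and we number the others $1,\ldots,r$.

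Call an integer $s\ge0$ \emph{admissible} for $i$ if its residue modulo $p_i$ lies in $\{0,\ldots,\lfloor p_i/2\rfloor\}$. The value of $h_s$ at the points \eqref{eq:nodes} is
\[
H_{i,s}=\alpha_i^s\lambda^{s/p_i}\prod_{j=1}^{m_i-1}\frac{1-\omega_i^{s+j}}{1-\omega_i^{j}} .
\]
For admissible $s$ this is a nonzero multiple of $\lambda^{s/p_i}$, because $\lfloor p_i/2\rfloor+m_i-1<p_i$. Every integer is a difference of two admissible ones, and the numbers $L/p_i$ have greatest common divisor $1$. So there are $b_i,c_i$, admissible for $i$, such that
\begin{equation}\label{eq:bezout}
\sum_{i=1}^r\frac{b_i-c_i}{p_i}=\frac1L .
\end{equation}
Set $\nu=\sum_i\bigl(\binom{m_i}2+c_i\bigr)/p_i$, and fix an integer $M\ge2n(\nu+1)$.

\emph{The correction.} By Hermite interpolation, there is a polynomial $v_{i,s}$ that is divisible by $z^n$, equals $y_i^s+O((z-z_i)^M)$ at $z_i$, and vanishes to order at least $M$ at the other points $z_j$. Consider the $n$ polynomials
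\[
\begin{array}{ll}
v_{i,s},&1\le i\le r,\quad 0\le s\le m_i-2,\\[2pt]
v_{i,\,m_i-1+c_i}+\tau_i\,v_{i+1,\,m_{i+1}-1+b_{i+1}},\qquad&1\le i\le r,
\end{array}
\]
where the index $i+1$ is taken cyclically, $\tau_i=1$ for $i<r$, and $\tau_r=\tau$ is a parameter. To the $j$th polynomial of this list add a fixed polynomial that is congruent to $z^{j-1}$ modulo $z^n$ and vanishes to order at least $M$ at $z_1,\ldots,z_r$. Call the result $w_j$.

The coefficient vectors of $w_1,\ldots,w_n$ are the rows of a matrix $[I,\widetilde E]$, where $\widetilde E$ is affine in $\tau$ and only one of its rows depends on $\tau$. We take the correction whose first $n$ rows are $-B\widetilde E$ and whose other rows vanish. If $\tau$ is a nonzero constant multiple of $t$, this gives a family of the form \eqref{eq:fam}. In Lemma \ref{lem:W} we have $W=-B[I,\widetilde E]$, and the inner zeros are distinct. Hence a small $\lambda$ in the upper half-plane is an isolated eigenvalue if and only if
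\[
\Phi(\lambda):=\det\bigl(w_i(\xi_j)\bigr)_{i,j=1}^n=0 .
\]

\emph{The determinant.} Drop the added polynomials, and replace each $v_{i,s}$ by $y_i^s$ near $z_i$ and by $0$ near the other points. The inner zeros lie within $O(|\lambda|^{1/(2n)})$ of the points $z_i$, so this changes $\Phi$ by $O((1+|\tau|)|\lambda|^{\nu+1})$.

In the resulting matrix, multiply the block of the $m_i$ columns belonging to $z_i$ on the right by the inverse of the Vandermonde matrix of the points \eqref{eq:nodes}. The row of values of $y^s$ becomes the coefficient vector of the polynomial of degree less than $m_i$ that interpolates $y^s$ at these points. For $s\le m_i-2$, this is the $(s+1)$st unit vector. For $s\ge m_i-1$, its last entry is the divided difference $H_{i,s-m_i+1}$. Expanding along the unit rows leaves an $r\times r$ cyclic bidiagonal determinant, which equals
\[
\prod_{i=1}^rH_{i,c_i}+(-1)^{r-1}\tau\prod_{i=1}^rH_{i,b_i}.
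\]
This formula also holds for $r=1$. The $i$th Vandermonde determinant is a nonzero multiple of $\lambda^{\binom{m_i}2/p_i}$. In view of \eqref{eq:bezout}, there are nonzero constants $\gamma_0,\gamma_1$ such that
\[
\Phi(\lambda)=\gamma_0\lambda^\nu\Bigl(1+\gamma_1\tau\lambda^{1/L}+O\bigl((1+|\tau|)|\lambda|\bigr)\Bigr).
\]
Finally, set $\tau=-te^{-\cu\pi/(2L)}/\gamma_1$ and $\lambda=\cu\,t^{-L}x$, with $|x-1|\le\frac12$. The last factor becomes $1-x^{1/L}+O(t^{1-L})$, uniformly in $x$, and it is holomorphic in $x$. By Hurwitz's theorem, it has a zero $x(t)\to1$.
\end{proof}

\section{Conclusions and open problems}\label{sec:concl}
For integer QT matrices, the size of the section needed to locate all the isolated eigenvalues is, in the worst case, doubly exponential in a power of the bandwidth. In particular, no rule that is polynomial or singly exponential in the length of the input can guarantee starting values inside the disks of convergence of Newton's iteration. The examples rely on zeros of high multiplicity on the unit circle, so they do not conflict with the good practical performance reported in \cite{bimmr}.

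Three questions remain. First, for $k=2n$ and large $H$, the worst-case value of $\log N/\log H$ lies between $\exp(\frac14\sqrt{n\log n})$ and $\exp(O(n))$. Theorem \ref{th:landau} suggests that $\sqrt{n\log n}$ is the correct order of the exponent, but it only covers a fixed symbol and a fixed limit point. Second, Theorem \ref{th:herm} rules out our mechanism for Hermitian families of the form \eqref{eq:fam}, and we do not know whether a singly exponential size is sufficient for all Hermitian integer matrices. Third, it would be useful to extend Theorem \ref{th:upper} to the eigenvalues in regions of negative winding number.

\end{document}
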